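# How Many Matrix-Vector Products Does an Acyclicity Constraint Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable differentiable causal discovery measures cycles with the spectral radius of a weighted adjacency matrix, estimated from a few matrix-vector products. We determine what any such estimate can detect. Consider $d\times d$ matrices with entries in $[0,1]$, accessed only through products with fixed-point vectors of polylogarithmic word length. For $1\le\lambda\le d/(10\ln d)$, distinguishing an acyclic matrix from one with spectral radius at least $\lambda$ takes $\tilde\Theta(d/\lambda)$ products. The lower bound covers randomized, adaptive algorithms that use both the matrix and its transpose. It holds when every edge has weight at least $1/2$, and also when a warm start gives the whole matrix to inverse-polynomial accuracy. The upper bound follows from an inequality between the spectral radius and the lengths of the shortest cycles through the nodes. With arbitrary real vectors and arbitrarily small weights, deciding acyclicity with error probability $\varepsilon$ takes at least $(1-2\varepsilon)d$ products, whereas $d$ products reveal the entire matrix.

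## 1 Introduction

Differentiable causal discovery searches for a directed acyclic graph (DAG) by optimizing over weighted adjacency matrices $A$. It penalizes an acyclicity constraint $h(A)$, which vanishes exactly on DAGs (Zheng et al., 2018). The constraint is evaluated throughout training, and the usual choices cost $O(d^3)$ operations on $d$ variables.

Nazaret et al. (2024) reach thousands of variables with Stable Differentiable Causal Discovery (SDCD). They prove that the spectral radius is a stable constraint. They estimate it in $O(d^2)$ time, with 15 warm-started power iterations for each of the left and right eigenvectors. If every variable has at most $k$ parents, their edge preselection lowers this cost to $O(dk^2)$.

Their stability theorem concerns the exact spectral radius, while their running time concerns the estimate. One might hope to obtain both guarantees from a better iteration, a random sketch, or a better warm start. We show that this is impossible for methods based on matrix-vector products, and we find the best trade-off between cost and sensitivity. Our contributions are:

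- **A lower bound at every sensitivity.** With $b$-bit vectors, detecting spectral radius $\lambda\geq 1$ requires $\tilde\Omega(d/(\lambda b))$ products (Theorem 3.1). A constant number of products in a fixed number format can therefore miss a spectral radius of order $d/\log^3 d$.
- **A matching algorithm.** $O(d\log^3 d/\lambda)$ products with $0/1$ vectors suffice (Theorem 4.2).
- **A linear bound in exact arithmetic.** If weights may be arbitrarily small, approximating any acyclicity constraint within any finite factor requires $\Omega(d)$ products (Theorem 3.3).
- **The limit of preselection.** In that setting, the worst case over Markov-boundary masks is $\Theta(k\sqrt d)$ products, for $2\le k\le\sqrt d$ (Theorem 3.4).

**Related Work.** The spectral constraint is due to Lee et al. (2019). Nazaret et al. (2024) and Wu and Li (2026) study how the values and gradients of constraints vanish or explode. Our bounds concern the information needed to evaluate a constraint.

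For the top eigenvalue of a symmetric matrix, the known matrix-vector lower bounds are logarithmic at constant accuracy (Simchowitz et al., 2017) and linear at inverse-polynomial accuracy (Braverman et al., 2020). Chen and Zhang (2024) treat nonsymmetric eigenvector problems, and Dereziński et al. (2026) treat linear systems with two-sided products. These results do not address the zero test for nonnegative matrices, where cycle weights cannot cancel.

Sun et al. (2019) obtain matrix-vector lower bounds for graph problems from communication complexity. For acyclicity, splitting the edges between two players cannot give a polynomial bound, because the players can detect a cycle with $O(d\log d)$ bits (Cheng et al., 2026). Czumaj et al. (2026) prove near-linear bounds for testing acyclicity with adjacency-list queries. Such a query sees one node, whereas a product involves every edge. We know of no published superlogarithmic lower bound for randomized acyclicity testing from matrix-vector products. Table 1 summarizes our results.

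**Table 1:** Products needed at error probability $1/3$, for entries in $[0,1]$.

| Task | Vectors | Lower bound | Upper bound |
|---|---|---|---|
| DAG or spectral radius $\ge\lambda$, for $1\le\lambda\le \frac{d}{10\ln d}$ | $O(\log d)$ bits | $\Omega\big(\frac{d}{\lambda\log^3 d}\big)$ | $O\big(\frac{d\log^3d}{\lambda}\big)$ |
| DAG or cyclic | real | $d/3$ | $d$ |
| DAG or cyclic, on the worst Markov-boundary mask, for $2\le k\le\sqrt d$ | real | $\Omega(k\sqrt d)$ | $O(k\sqrt d)$ |

## 2 Background and Notations

**Constraints.** A nonnegative matrix $A$ has an edge $i\to j$ when $A_{ij}>0$. An acyclicity constraint is a function $h\ge0$ that is zero exactly when this graph is acyclic. The spectral radius $h_\rho$ is one. We use the Collatz–Wielandt bounds:

- If $Ay\le\lambda y$ for some positive $y$, then $h_\rho(A)\le\lambda$.
- If $Ax\ge\lambda x$ for some nonzero $x\ge0$, then $h_\rho(A)\ge\lambda$.

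The notations $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log d$.

**Definition 2.1 (Product algorithms).** A *$q$-product algorithm* accesses $A$ through at most $q$ queries, each returning $Ax$ or $A^\top x$ exactly. It may randomize, choose each query from the earlier answers, and perform arbitrary measurable computations. It has *word length $b$* if every query is a scalar multiple of an integer vector with entries in $[-2^b,2^b]$.

Every fixed floating-point format has a fixed word length. For single precision, $b=277$. The model thus includes the power iteration of SDCD, as well as Arnoldi iteration and randomized trace estimation run in such a format.

**Definition 2.2 (Detection).** An algorithm *detects at level $\lambda$* on a family $\mathcal F$ if it answers "acyclic" on each DAG in $\mathcal F$ and "cyclic" on each $A\in\mathcal F$ with $h_\rho(A)\ge\lambda$, in both cases with probability at least $2/3$.

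An estimate of $h_\rho$ with additive error below $\lambda/2$ gives detection at level $\lambda$. An estimate of any acyclicity constraint within a finite multiplicative factor gives detection at every positive level.

## 3 Limitations of Matrix-Vector Products

### 3.1 Bounded word length

Let $A^\circ$ be the DAG with $A^\circ_{ij}=3/4$ for all $i<j$. For $0<\eta\le1/2$, let $\mathcal F_\eta$ consist of the matrices $A$ such that:

- $|A_{ij}-3/4|\le\eta/2$ for all $i<j$;
- the diagonal is zero;
- at most one entry below the diagonal is nonzero, and that entry equals $\eta$.

**Theorem 3.1 (Detection lower bound).** *Let $d\ge100$, $\lambda\ge1$ and $0<\eta\le1/2$. Suppose that $\ell=2+\lceil2\lambda\ln(2\lambda^2/\eta)\rceil$ is at most $d$. Any $q$-product algorithm of word length $b$ that detects at level $\lambda$ on $\mathcal F_\eta$ satisfies*
$$q=\Omega\!\left(\frac{d}{\ell\,(b+\log d)\log d}\right),$$
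*with an absolute implied constant.*

The proof is in Appendix A.3. We hide one backward edge at one of about $d/\ell$ locations. Whatever queries the algorithm makes, at most of these locations a small change in the forward weights produces exactly the same answers as the backward edge. Random forward weights then conceal it.

Two choices of $\eta$ matter for SDCD.

**Heavy cycles.** For $\eta=1/2$, all nonzero weights lie in $[1/2,1]$. The missed cycles would survive SDCD's final threshold of $0.1$.

**Warm starts.** Every matrix in $\mathcal F_\eta$ is within $\eta$ of $A^\circ$ in each entry. Take $\eta=d^{-C}$ for any constant $C>0$, so that $\ell=O(\lambda\log d)$. The bound then applies to an algorithm that knows the previous iterate $A^\circ$ completely and faces an update of size $d^{-C}$.

In both cases, with $b=O(\log d)$ and a constant number of products, every estimator of $h_\rho$ has worst-case additive error $\Omega(d/\log^3d)$. For comparison, $h_\rho$ never exceeds $d$ on these inputs.

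**Remark 3.2.** The bound must depend on $b$ for this family. Let $x_i=4^{-i}$, which has word length $O(d)$. A matrix $A\in\mathcal F_{1/2}$ is acyclic exactly when $Ax\le x$.

### 3.2 Exact arithmetic

Long words do not help when weights can be arbitrarily small.

**Theorem 3.3.** *Let $d\ge2$, $\eta>0$ and $0\le\varepsilon<1/2$. Suppose a $q$-product algorithm with arbitrary real vectors decides acyclicity, with error probability at most $\varepsilon$, on every $A\in[0,1]^{d\times d}$ that is entrywise within $\eta$ of $A^\circ$. Then*
$$q\ge(1-2\varepsilon)\,d.$$
*If the diagonal is promised to be zero, then $q\ge(1-2\varepsilon)\lfloor d/2\rfloor$.*

Appendix A.4 gives the proof. When self-loops are allowed, the deterministic complexity is thus exactly $d$, so reading every column is optimal. Unlike in Theorem 3.1, the weight of the hidden edge depends on the algorithm.

### 3.3 Edge preselection

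The *Markov-boundary mask* of a DAG $G^*$ contains the pairs $(i,j)$, $i\ne j$, that are adjacent or share a child in $G^*$. It is the intended output of SDCD's first stage. The mask makes each product cheaper, but the number of products must still grow with $d$.

**Theorem 3.4.** *Let $2\le k\le\sqrt d$. Consider deciding acyclicity, with arbitrary real vectors and error probability $1/3$, for nonnegative matrices supported on a known Markov-boundary mask. In the worst case over DAGs $G^*$ with at most $k$ parents per node, this takes $\Theta(k\sqrt d)$ products.*

The proof is in Appendix A.5.

## 4 A Matching Detector

With unrestricted word length, power iteration detects at level $\lambda$ after $t>ed/\lambda$ steps. Indeed, a DAG has $\|A^t\mathbf 1\|_\infty\le\binom dt<\lambda^t$, while $\|A^t\mathbf 1\|_\infty\ge h_\rho(A)^t$ always holds. However, the entries of the iterates can differ by factors exponential in $t$. To match Theorem 3.1 we need short words.

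### 4.1 The method

One *trial* proceeds as follows.

1. Draw a uniform node $v$. Independently, draw $T\in\{1,\dots,d\}$ with $\Pr(T\ge t)=1/t$.
2. Set $z=e_v$.
3. Repeat $T$ times: replace $z$ by the $0/1$ indicator of the support of $Az$, and report a cycle if $z_v=1$.

Randomly truncated searches of this kind were used by Chazelle et al. (2005) to count connected components.

Let $g(v)$ be the length of the shortest cycle through $v$, with $g(v)=\infty$ if there is none. A trial reports a cycle exactly when $T\ge g(v)$. This has probability $\Gamma(A)/d$, where
$$\Gamma(A)=\sum_v\frac1{g(v)}.$$

### 4.2 Theoretical guarantees

The detector works because a large spectral radius forces $\Gamma$ to be large.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $d\ge2$ and $A\in[0,1]^{d\times d}$,*
$$h_\rho(A)\le C\,\Gamma(A)\ln^2d.$$

**Theorem 4.2.** *For $d\geq 2$ and $0<\lambda\le d$, some algorithm detects at level $\lambda$ on $[0,1]^{d\times d}$ using $O(d\log^3d/\lambda)$ products with $0/1$ vectors. It never reports a cycle on a DAG.*

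Both theorems are proved in Appendix A.6. We combine Theorem 4.2 with Theorem 3.1 at $\eta=1/2$. In the range below, $\ell\le3+4\lambda\ln(2\lambda)\le d$.

**Corollary 4.3.** *For polylogarithmic word length and $1\le\lambda\le d/(10\ln d)$, detection at level $\lambda$ on $[0,1]^{d\times d}$ takes $\tilde\Theta(d/\lambda)$ products.*

## 5 Conclusion

With short words, detecting spectral radius $\lambda$ costs about $d/\lambda$ products, and a warm start does not change this. At constant sensitivity, dense products therefore return to the cubic cost, up to logarithmic factors.

These are worst-case results, and the constants in Theorem 3.1 are not tuned for practical dimensions. They do not contradict SDCD's empirical performance. They also do not apply to methods that read individual entries, such as depth-first search. The complexity of detection at level $\lambda\ge1$ with unbounded word length remains open.

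# Supplementary Materials

## A Theoretical Results

### A.1 Hiding a backward edge

Fix a block length $1\le\ell\le d$, and let $n=\lfloor d/\ell\rfloor$. For $1\le j\le n$, block $j$ runs from node $s_j=(j-1)\ell+1$ to node $t_j=j\ell$. Define
$$E_j=e_{t_j}e_{s_j}^\top,\qquad P=\{(t_i,s_{i'}):1\le i<i'\le n\}.$$
All positions in $P$ lie above the diagonal and join different blocks. Let $W$ have independent standard Gaussian entries on $P$ and zeros elsewhere. For $\sigma,\delta>0$, consider the input distributions
$$\mathbb P_0:\ A=A^\circ+\sigma W,\qquad\qquad\mathbb P_j:\ A=A^\circ+\sigma W+\delta E_j.$$
These inputs may occasionally fall outside the promised family. We let the algorithm halt with an arbitrary answer whenever it would otherwise exceed its budget or make an illegal query.

For one run, let the columns of $X$ be the vectors multiplied by $A$, and let the columns of $Y$ be those multiplied by $A^\top$. Write $X_i$ and $Y_i$ for their rows. With $\min\emptyset=\infty$, set
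$$\alpha_j=\min\Big\{\|c\|_2^2: X_{s_j}=\sum_{i>j}c_iX_{s_i}\Big\},\qquad\beta_j=\min\Big\{\|c'\|_2^2: Y_{t_j}=\sum_{i<j}c'_iY_{t_i}\Big\},$$
and let $\kappa_j=(1+\alpha_j)(1+\beta_j)-1$. These quantities depend only on the query vectors, and they cannot decrease when a query is added.

**Lemma A.1.** *For every $j$ and every $\theta>0$,*
$$\mathbb P_j(\text{answer is “cyclic”})-\mathbb P_0(\text{answer is “cyclic”})\le\mathbb P_0(\kappa_j>\theta)+\frac{\delta\sqrt\theta}{2\sigma}.$$

*Proof.* By averaging, we may fix the algorithm's random seed. Modify the algorithm to stop and answer "cyclic" just before any query that would make $\kappa_j>\theta$. This does not decrease the first probability. It increases the second by at most $\mathbb P_0(\kappa_j>\theta)$. It remains to bound the total variation distance between the modified algorithm's transcripts under $\mathbb P_0$ and $\mathbb P_j$.

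Every run of the modified algorithm ends with $\kappa_j\le\theta$. Take minimizers $c,c'$ for that run, and put
$$u=e_{t_j}-\sum_{i<j}c'_ie_{t_i},\qquad v=e_{s_j}-\sum_{i>j}c_ie_{s_i},\qquad Z=E_j-uv^\top.$$
Since $v^\top X=0$ and $u^\top Y=0$, we have
$$ZX=E_jX,\qquad Z^\top Y=E_j^\top Y.\tag{1}$$
The matrix $uv^\top$ is supported on pairs $(t_i,s_{i'})$ with $i\le j\le i'$, and its $(t_j,s_j)$ entry is $1$. Hence $Z$ is supported on $P$, and
$$\|Z\|_F^2=\|u\|_2^2\|v\|_2^2-1=\kappa_j\le\theta.$$

Subtract the known contribution of $A^\circ$ from each answer, divide by $\sigma$, and reveal the coordinates one at a time. Each scalar observation equals $\langle a,W\rangle$ under $\mathbb P_0$ and $\langle a,W\rangle+w\delta/\sigma$ under $\mathbb P_j$. Here $a\in\mathbb R^P$ and $w\in\mathbb R$ are determined by the earlier observations. By (1), $w=\langle a,Z\rangle$ throughout the run.

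Apply Gram–Schmidt to the vectors $a$ as they arrive. Apply the same linear operations to the numbers $w$ and to the observations. This preserves the relation $w=\langle a,Z\rangle$. If a residual vector is zero, its $w$ is also zero, so that observation is redundant under both distributions and we discard it. We obtain orthonormal vectors $a_1,a_2,\dots$, and Bessel's inequality gives $\sum_iw_i^2\le\theta$ on every run.

Given the first $i-1$ observations, the component of $W$ orthogonal to $a_1,\dots,a_{i-1}$ is still standard Gaussian. The next observation therefore has conditional law $N(0,1)$ under $\mathbb P_0$ and $N(w_i\delta/\sigma,1)$ under $\mathbb P_j$. By the chain rule, the Kullback–Leibler divergence between the transcripts is
$$\frac{\delta^2}{2\sigma^2}\,\mathbb E_0\sum_iw_i^2\le\frac{\delta^2\theta}{2\sigma^2}.$$
Pinsker's inequality bounds their total variation distance by $\delta\sqrt\theta/(2\sigma)$. ∎

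The final chain-rule step is standard in adaptive sensing (Arias-Castro et al., 2013).

### A.2 Few locations are exposed

**Lemma A.2.** *Let $X$ have $m$ columns. At most $m$ of the $\alpha_j$ are infinite. If the columns have word length $b$, then*
$$\sum_{j=1}^n\frac{\alpha_j}{1+\alpha_j}\le2m\ln(2^{b+1}n+1),$$
*where an infinite $\alpha_j$ contributes $1$. The same statements hold for $Y$ and the $\beta_j$.*

The summands are online leverage scores, whose sum Cohen et al. (2016) bound after adding a ridge term. Equation (1) must hold exactly, so we cannot add one. We use integrality instead, through an entropy chain rule like the one for the augmented indexing problem.

*Proof.* Write $x_j=X_{s_j}$. Each infinite $\alpha_j$ marks an increase in the dimension of $\operatorname{span}(x_j,\dots,x_n)$ as $j$ decreases. There are at most $m$ such increases.

Rescaling a column does not change any $\alpha_j$, so assume the entries are integers in $[-2^b,2^b]$. Let $\xi_1,\dots,\xi_n$ be independent uniform signs, and set $S_j=\sum_{i\ge j}\xi_ix_i$. The mutual information satisfies $I(\xi_j;S_j)=H(S_j)-H(S_{j+1})$, so
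$$\sum_jI(\xi_j;S_j)=H(S_1)\le m\ln(2^{b+1}n+1).\tag{2}$$

Suppose $\alpha_j>0$. There is a vector $\phi$ with
$$\langle\phi,x_j\rangle=1,\qquad\sum_{i>j}\langle\phi,x_i\rangle^2=1/\alpha_j.$$
If $\alpha_j=\infty$, take $\phi$ orthogonal to the later vectors. Otherwise, let $G=\sum_{i>j}x_ix_i^\top$. Then $\alpha_j=x_j^\top G^+x_j$, and $\phi=G^+x_j/\alpha_j$ works.

Let $\mu=\mathbb E[\xi_j\mid S_j]$. By Cauchy–Schwarz,
$$1=\mathbb E[\xi_j\langle\phi,S_j\rangle]^2=\mathbb E[\mu\langle\phi,S_j\rangle]^2\le\mathbb E[\mu^2]\,(1+1/\alpha_j).$$
Pinsker's inequality gives $I(\xi_j;S_j)\ge\mathbb E[\mu^2]/2\ge\alpha_j/(2(1+\alpha_j))$. Summing over $j$ and using (2) proves the bound. For $Y$, reverse the order of the blocks. ∎

### A.3 Proof of Theorem 3.1

Use the block length $\ell$ of the theorem, and set
$$L=\sqrt{6\ln d},\qquad\sigma=\frac{\eta}{2L},\qquad\delta=\eta,\qquad\theta=\frac1{100L^2}.$$
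Some entry of $W$ exceeds $L$ in magnitude with probability at most $(d^2/2)\cdot2e^{-L^2/2}\le0.01$. Outside this event, $A\in\mathcal F_\eta$ under every distribution, and $A$ is acyclic under $\mathbb P_0$.

We check that $h_\rho(A)\ge\lambda$ under $\mathbb P_j$, outside the same event. Number the nodes of block $j$ from $1$ to $\ell$, and put $a=3/(4\lambda)$. Define $x$ to be zero outside the block, with
$$x_\ell=1,\qquad x_i=a(1+a)^{\ell-1-i}\quad(i<\ell).$$
For $i<\ell$, we have $(Ax)_i=\frac34\sum_{i'>i}x_{i'}=\lambda x_i$. Since $\lambda\geq1$, we also have $\ln(1+a)\ge1/(2\lambda)$. The choice of $\ell$ then gives $(1+a)^{\ell-2}\ge2\lambda^2/\eta$, so $(Ax)_\ell=\eta x_1\ge\lambda$. Thus $Ax\ge\lambda x$.

For a correct algorithm, the left side of Lemma A.1 is therefore at least $1/3-0.02$. The last term on its right side is $L\sqrt\theta=0.1$. Hence
$$\mathbb P_0(\kappa_j>\theta)\ge1/5\quad\text{for every }j.\tag{3}$$

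If $\kappa_j>\theta$, then $\alpha_j$ or $\beta_j$ exceeds $\theta/3$. That quantity contributes at least $\theta/4$ to its sum in Lemma A.2. Since $X$ and $Y$ have at most $q$ columns in total, every run has at most $8q\ln(2^{b+1}n+1)/\theta$ such indices $j$. Summing (3) over $j$ gives
$$q\ge\frac{n\theta}{40\ln(2^{b+1}n+1)}.$$
The theorem follows because $n\ge d/(2\ell)$ and $\theta=1/(600\ln d)$. ∎

### A.4 Proof of Theorem 3.3

Take $\ell=1$, or $\ell=2$ if the diagonal must be zero. Then $E_j$ creates a self-loop or a two-cycle, respectively. Fix $\zeta>0$ and choose the parameters in the following order.

1. Choose $\sigma$ so that all entries of $\sigma W$ have magnitude at most $\min(\eta,1/4)$, except with probability $\zeta$.
2. Lemma A.2 gives $\sum_j\mathbb P_0(\kappa_j=\infty)\le q$. By continuity of probability, some finite $\theta$ satisfies $\sum_j\mathbb P_0(\kappa_j>\theta)\le q+\zeta n$.
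3. The law $\mathbb P_0$ does not depend on $\delta$. Choose $0<\delta\le\min(\eta,1)$ with $\delta\sqrt\theta/(2\sigma)\le\zeta$.

Averaging Lemma A.1 over $j$ gives $1-2\varepsilon-2\zeta\le q/n+2\zeta$. Let $\zeta\to0$. ∎

### A.5 Proof of Theorem 3.4

*Lower bound.* Let $m=\lfloor\sqrt d\rfloor$. Form $G^*$ from $m$ groups of $\lfloor k/2\rfloor$ roots. For each pair of groups, add one child whose parents are all the roots in those two groups. This uses at most $mk/2+m^2/2\le d$ nodes, and we leave the other nodes isolated.

Any two roots share a child. The mask therefore allows every zero-diagonal matrix on the $m\lfloor k/2\rfloor=\Omega(k\sqrt d)$ roots. Apply Theorem 3.3 to these matrices.

*Upper bound.* We use standard sparse Jacobian recovery (Newsam and Ramsdell, 1983; Coleman and Verma, 1998). The mask has $M\le2dk+dk(k-1)$ entries. At most $\sqrt M$ rows have more than $\sqrt M$ allowed entries. Read each such row with one product $A^\top e_i$.

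Next, multiply $A$ by the vectors $(1^t,2^t,\dots,d^t)^\top$ for $0\le t<\lceil\sqrt M\rceil$. Each remaining row is determined by a Vandermonde system on its allowed positions. This recovers $A$ from $O(k\sqrt d)$ products. ∎

### A.6 Proofs of Theorems 4.1 and 4.2

For a bijection $\pi$ from the nodes to $\{1,\dots,d\}$, define the *backward jump* of a node $u$ as
$$J_u=\max\big(\{0\}\cup\{\pi(u)-\pi(v):u\to v\}\big).$$

**Lemma A.3.** *Let $A\in[0,1]^{d\times d}$ and $J>0$. If a random order satisfies $\mathbb EJ_u\le J$ for every $u$, then $h_\rho(A)\le e(1+J)$.*

*Proof.* Put $y_v=\exp(-\mathbb E\pi(v)/J)$. Let $u$ have at least one outgoing edge. Convexity of log-sum-exp, followed by distinctness of the positions, gives
$$\ln\sum_{v:u\to v}\frac{y_v}{y_u}\le\mathbb E\ln\sum_{v:u\to v}e^{(\pi(u)-\pi(v))/J}\le\frac{\mathbb EJ_u}J+\ln\sum_{i\ge0}e^{-i/J}\le1+\ln(1+J).$$
Hence $Ay\le e(1+J)y$. ∎

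The next lemma uses directed ball carving (Seymour, 1995) with random radii (Bartal, 1996), in a form close to that of Bernstein et al. (2022).

**Lemma A.4.** *Let $d\geq2$, let $A$ be cyclic, and write $\Gamma=\Gamma(A)$. Some random order satisfies, for every $u$,*
$$\mathbb EJ_u\le30\,\Gamma\ln d\,(1+\log_{3/2}d).$$

*Proof.* The nodes of any cycle contribute at least $1$ to $\Gamma$, so $\Gamma\ge1$.

*Construction.* We recursively place a set $S$ of $n$ nodes in an interval of $n$ positions, starting with all the nodes. If $n\le30\Gamma\ln d$, use any order. Otherwise, set
$$r=\Big\lfloor\frac n{5\Gamma}\Big\rfloor\ge\frac n{7\Gamma},\qquad p=\frac{2\ln d}r\le\frac12.$$
Start with $U=S$, and repeat the following while $|U|>n/2$. Distances are measured in the graph induced on the current set $U$.

1. Choose $v\in U$ with $g(v)\ge|U|/\Gamma>2r$. Such a node exists by averaging.
2. The out-ball and in-ball of radius $r$ around $v$ meet only at $v$, because another common node would give $g(v)\le2r$. Choose the direction whose ball is smaller. That ball has at most $(n+1)/2\le2n/3$ nodes.
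3. Draw an integer $R\ge0$ with $\Pr(R\ge i)=(1-p)^i$. Remove from $U$ the ball of radius $\min(R,r)$ in the chosen direction. Give an out-ball the last free positions of the interval, and an in-ball the first free positions.

The final set $U$ takes the remaining positions. Order each piece recursively. Every piece has at most $2n/3$ nodes.

*One call.* Say that $u\in S$ is *cut* if it has an edge to an earlier piece of this call. Consider the step that first removes an endpoint of that edge. Let $D$ be the distance from $v$ to $u$ for an out-ball, and from $u$ to $v$ for an in-ball. If $R<r$, there are two cases.

- An out-ball contains $u$ but not its out-neighbor. This requires $R=D<r$.
- An in-ball contains the out-neighbor but not $u$. This requires $R=D-1$ and $1\le D\le r$.

Condition on the history before any step with $u\in U$. If $D\le r$, the step removes $u$ with probability $(1-p)^D$. The two cases have probabilities at most $p(1-p)^D$ and $p(1-p)^{D-1}$, respectively. Each is at most $2p$ times the probability of removing $u$. Since $u$ is removed at most once, these events have total probability at most $2p$ over the call.

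The probability that some step has $R\ge r$ is at most $ne^{-pr}\le1/d$. A jump within $S$ is less than $n$. This call therefore contributes at most
$$n(2p+1/d)\le28\Gamma\ln d+1\le30\Gamma\ln d$$
to the conditional expectation of $J_u$.

*All calls.* The node $u$ belongs to at most $\log_{3/2}d$ splitting calls and to one terminal call. Jumps within the terminal call are at most $30\Gamma\ln d$. Summing the contributions proves the lemma. ∎

*Proof of Theorem 4.1.* Both sides vanish on DAGs. Otherwise $\Gamma\ge1$, and Lemmas A.3 and A.4 give the bound. ∎

*Proof of Theorem 4.2.* Run $N=\lceil2Cd\ln^2d/\lambda\rceil$ independent trials, stopping early if the next product would exceed a budget of $6N(1+\ln d)$. Answer "cyclic" exactly when some trial reports a cycle. This never happens on a DAG.

Suppose $h_\rho(A)\ge\lambda$. By Theorem 4.1, each trial reports a cycle with probability at least $\lambda/(Cd\ln^2d)$. All $N$ trials therefore fail with probability at most $e^{-2}$. A trial uses at most $\mathbb ET\le1+\ln d$ products in expectation, so Markov's inequality bounds the probability of an early stop by $1/6$. The error probability is at most $e^{-2}+1/6<1/3$, and the budget is $O(d\log^3d/\lambda)$. ∎
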